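# AKM with Learned Controls: Variance Components Are No Harder than Linear Contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the variances of worker and firm effects be estimated at the parametric rate when wages are adjusted by a Lasso, boosted trees, or a neural network? Existing theory needs the control function to lie near a linear space chosen in advance. We show that, for any convex class of control functions, a quantitative form of identification is enough. With Gaussian errors, on every network, a variance component is root-$n$ estimable if and only if the normalized linear contrasts of the same effects are. With heteroskedastic, clustered errors that have only two moments, the error on a well-connected network is of order $n^{-1/2}+\eta$. Here $\eta$ measures how far the control function is left undetermined after a random share of the clusters is deleted. No smoothness, sparsity, or entropy condition enters. Both results follow from interpolation inequalities that remove the control function from the problem and apply to any bounded functional of the fixed effects. In a design with $k$ high-dimensional covariates, the minimax rate is $\sqrt{\log k/n}$, while every estimator quadratic in wages, including every series leave-out estimator, is inconsistent.

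*JEL codes:* C14, C23, C55, J31

## 1. Introduction

How flexible can the adjustment for observables be before worker and firm heterogeneity can no longer be measured? The decomposition of Abowd, Kramarz, and Margolis (1999) reports the variances and the covariance of worker and firm effects. Kline, Saggio, and Sølvsten (2020), hereafter KSS, estimate these without bias when controls enter linearly. Del Prato, Korobka, and Zacchia (2026), hereafter DKZ, allow an unknown control function that a fixed series approximates well. They require more smoothness than is usual for a slope coefficient, attribute the difference to the quadratic target, and leave its necessity open. They also leave open control functions estimated by machine learning, whose approximating class is not a prespecified linear space.

We address both questions for all convex classes of control functions at once.

The first result is an equivalence. Let $\omega$ be the minimax error of the hardest normalized linear contrast of the effects. With Gaussian errors of known variance, the minimax error of their variance lies between constant multiples of $\omega$ and $\omega+\sqrt n\,\omega^2$ (Theorem 1). Root-$n$ estimation of the variance is therefore possible exactly when it is possible for the contrasts. The constants are universal, and the network, covariates, and convex class are arbitrary.

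The second result allows unknown, heteroskedastic, clustered errors with two moments. Suppose the control function stays identified up to a tolerance $\eta$ after a random share of the clusters is deleted. If $\eta=O(n^{-1/2})$, every bounded functional of the fixed effects can be estimated at the rate available in a model with no controls, a thinned sample, and a bounded amount of extra noise (Theorem 2). For variance components on a well-connected network, the error is of order $n^{-1/2}+\eta$ for every $\eta$ (Theorem 3). No rate for learning the control function is assumed.

These results reach classes that series methods cannot. For boosted trees and other large dictionaries, a within-match variation condition gives $\eta$ of order $n^{-1/2}$ up to logarithms (Proposition 1). With high-dimensional covariates, Theorem 3 attains the minimax rate, while no estimator quadratic in wages is consistent (Theorem 4). The general estimator is built from minimax tests and is not meant for computation. When a learner with an $n^{-1/4}$ rate is available, two convex programs give the same bound (Proposition 2).

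The central contribution is the argument that removes the control function. Two-point comparisons determine the difficulty of linear functionals on convex sets (Donoho and Liu 1991; Donoho 1994). Nonlinear functionals require comparisons between mixtures. We gradually exchange an oracle's information about the control function for real data. At each instant, the loss and the gain depend on the mixtures only through two posterior means. By convexity these are themselves parameter values, so a two-point condition controls the whole exchange.

*Roadmap.* Section 2 sets out the model and Section 3 the comparison argument. Sections 4 and 5 treat Gaussian and unknown error distributions. Section 6 studies machine-learning classes, and Section 7 gives the computable estimator. Proofs are in the appendix.

## 2. Setup

### 2.1. Model and parameter of interest

The model is

$$
y=X\beta+F+e,\qquad F=(f(z_1),\dots,f(z_n))',\qquad \beta\in\mathcal B,\quad F\in\mathcal F .
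$$

The design is non-random. The sets $\mathcal B\subset\mathbb R^p$ and $\mathcal F\subset\mathbb R^n$ are known, nonempty, and convex. Normalizations that separate $F$ from the fixed effects, such as a zero mean, are part of $\mathcal F$. Write $\mu=X\beta+F$ and $\mathcal D=\mathcal F-\mathcal F$.

The target is $\theta=\beta'A\beta$ for a known symmetric $A$. Its minimax root mean squared error is $\mathcal R(\theta)$, and estimators may be randomized.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The matrix $M_1$ subtracts the sample mean, and $\xi$ denotes independent standard Gaussian noise. Constants $c,C$ may change from line to line.

### 2.2. Examples

**Example 1 (AKM).** Let $X=(X_\alpha,X_\psi)$ collect worker and firm indicators, with one firm omitted, and let $\beta=(\alpha',\psi')'$. The variance of worker effects is $\sigma_\alpha^2=\|L\beta\|^2$, where $L\beta=n^{-1/2}M_1X_\alpha\alpha$. A contrast $a'L\beta$ with $\|a\|=1$ is an average of worker effects whose weights have mean zero and mean square at most one. Firm variance is analogous. Sorting corresponds to an indefinite $A$.

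**Example 2 (Dictionaries).** For functions $h_1,\dots,h_k$ bounded by one, with $k\ge2$, let

$$
\mathcal F=\Big\{M_1\big(f(z_i)\big)_{i\le n}: f=\textstyle\sum_j\delta_jh_j,\ \|\delta\|_1\le R\Big\}.
$$

The $h_j$ may be raw covariates, all trees of a given depth on binned covariates, or hidden units with weights on a grid. Their number may far exceed $n$.

Hölder and kernel balls, bounded-variation classes, and monotone or concave wage profiles are also convex.

### 2.3. Why existing results do not cover these classes

*Leave-out estimation.* The estimators of KSS and DKZ are quadratic in $y$, as is the clustered version studied by Kolesár, Min, Wang, and Zhang (2026). Theorem 4 shows that this form is itself an obstacle. Bakirov, Del Prato, and Zacchia (2026) use boosted trees but replace the fixed effects with functions of observables, which changes the target.

*Orthogonal moments.* Debiased machine learning (Chernozhukov et al. 2018) relies on a consistent estimate of a correction weight. Here that weight depends on $\beta$, which short panels do not estimate consistently. Bonhomme, Jochmans, and Weidner (2026) construct orthogonal moments, including for variance components, within a specified likelihood.

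*Quadratic functionals.* Donoho and Nussbaum (1990) and Cai and Low (2005) treat direct observations on sets with coordinate symmetry. The latter show that quadratic rules can be suboptimal. Juditsky and Nemirovski (2016) give computable quadratic estimators for indirect observations. We know of no earlier bound on the minimax risk, in terms of that of linear functionals, that holds for every convex class and design.

## 3. Comparing experiments

The Hellinger affinity of two laws is $\rho(P,P')=\int\sqrt{dP\,dP'}$. Processing the data cannot decrease it. A *prior* $\pi$ always has finite support, and $P_\pi$ denotes the resulting mixture.

The first lemma turns a comparison of affinities into an estimator. It is a version of the binary search of Donoho and Liu (1991).

**Lemma 1.** *Let $\{P_\lambda\}$ and $\{Q_\lambda\}$ be experiments with a common parameter set, the first dominated, and let $\vartheta(\lambda)$ be bounded. Suppose that*

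$$
\rho(P_{\pi_0},P_{\pi_1})\le K\rho(Q_{\pi_0},Q_{\pi_1})\quad\text{for all priors }\pi_0,\pi_1. \tag{1}
$$

*Suppose an estimator satisfies $\sup_\lambda Q_\lambda(|\tilde\vartheta-\vartheta|\ge x)\le\zeta(x)$ for all $x>0$, with $\zeta$ nonincreasing. Then some estimator satisfies, for all $x>0$,*

$$
\sup_\lambda P_\lambda(|\hat\vartheta-\vartheta|>x)\le 12K\sum_{m\ge0}\zeta(2^mx/8)^{1/2}.
$$

The second lemma shows that, on a convex set, it suffices to compare pairs of points.

**Lemma 2.** *Let $\Gamma$ be convex, and let $U,V$ be linear maps into Euclidean spaces with*

$$
\|U(\gamma-\gamma')\|^2\le\|V(\gamma-\gamma')\|^2+\epsilon^2\quad\text{for all }\gamma,\gamma'\in\Gamma .
$$

*Then (1) holds for $P_\gamma=N(V\gamma,I)$ and $Q_\gamma=N(U\gamma,I)$, with $K=e^{\epsilon^2/8}$.*

The additive term is what gives the lemma its content. If $\epsilon=0$, then $U$ is a linear contraction of $V$ on the relevant directions, and the conclusion is classical (Hansen and Torgersen 1974). If $\epsilon>0$, a linear map that approximately recovers $U\gamma$ from $V\gamma$ need not exist.

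Inequality (1) resembles the less-noisy order of Körner and Marton (1977). The derivative formula in the proof is the Hellinger counterpart of Verdú's (2010) mismatched-estimation identity; see also Lee and Ma (2026). Gaussian interpolation with an additive error appears in Chatterjee (2005) for expected maxima. Aishwarya and Li (2024) compare the entropies of a Gaussian mixture and its contracted image.

## 4. Gaussian errors

Let $e\sim N(0,\sigma^2I_n)$ with $\sigma$ known. Let $\theta=\|L\beta\|^2$, where $L$ has rank $r\ge1$, and let $\mathcal B=\{\beta:\|L\beta\|\le1\}$. Define

$$
\omega=\sup\big\{\|L(\beta-\beta')\|:\ (\beta,F),(\beta',F')\in\mathcal B\times\mathcal F,\ \|\mu-\mu'\|\le\sigma\big\}.
$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every $X$, $L$, $\sigma$, and convex $\mathcal F$:*

*(i)* $c\,\omega\le\sup_{\|a\|=1}\mathcal R(a'L\beta)\le C\omega$;

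*(ii)* $c\,\omega\le\mathcal R(\theta)\le C(\omega+\sqrt r\,\omega^2)$.

*In particular, along any sequence of designs with $r\le n$,*

$$
\mathcal R(\theta)=O(n^{-1/2})\quad\Longleftrightarrow\quad\sup_{\|a\|=1}\mathcal R(a'L\beta)=O(n^{-1/2}).
$$

Part (i) is due to Donoho (1994) and is included to interpret $\omega$. Part (ii) determines the minimax risk up to constants whenever $\omega\le r^{-1/2}$. The term $\sqrt r\,\omega^2$ is the usual cost of many effects and is present without any controls.

Thus, at the root-$n$ rate, a quadratic target places no additional demand on the control function. The right benchmark is the hardest contrast of the effects, rather than a single slope coefficient.

## 5. Unknown error distributions

Partition the sample into clusters $g$, such as worker–firm matches or single observations. A subscript $g$ selects the corresponding rows.

**Assumption 1 (Data-generating process).** *Clusters have at most $T$ observations. The vectors $e_g$ are independent, with mean zero and $\operatorname{var}(e_g)\preceq\sigma^2I$. For all $g$, $\beta\in\mathcal B$, and $F\in\mathcal F$, we have $\|X_g\beta\|\le B$ and $\|F_g\|\le B$.*

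Suprema and minimax risks now range over all such error laws.

For a set $S$ of clusters, let $M_{-S}$ be the orthogonal projector onto

$$
\{w\in\mathbb R^n: X'w=0,\ w_g=0\text{ for }g\in S\}.
$$

It returns the fixed-effects residuals in the sample without $S$. Given $\kappa\ge1$ and $\eta\ge0$, call $S$ *dispensable* if

$$
\|D\|^2\le\kappa^2\|M_{-S}D\|^2+n\eta^2\quad\text{for all }D\in\mathcal D. \tag{2}
$$

Subsets of dispensable sets are dispensable.

**Assumption 2 (Identification).** *For some $q\in(0,1)$, the set that contains each cluster independently with probability $q$ is dispensable with probability at least $1/2$.*

The assumption involves no outcomes, and the retained network need not be connected. It is again a statement about linear functionals. Suppose $\|M_{-S}D\|\le\sigma$ implies $\|D\|\le C$ on $\mathcal D$, which is the two-point condition for root-$n$ estimation of weighted averages of the $f(z_i)$ without $S$. Then scaling gives (2) with $\kappa=\max(1,C/\sigma)$ and $\eta=C/\sqrt n$.

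### 5.1. Arbitrary functionals

Put $v^2=2\sigma^2+4B^2$ and $\tau^2=4\kappa^2v^2/q$. In the *control-free experiment*, each cluster is sampled independently with probability $q/2$. One observes the sampled set $S$ and

$$
y_g^\circ=X_g\beta+e_g+\tau\xi_g,\qquad g\in S.
$$

**Theorem 2.** *Under Assumptions 1 and 2, inequality (1) holds with*

$$
K=2\exp\{n\eta^2/(4\tau^2)\},
$$

*where $P$ is the law of $y+\sigma\xi$ and $Q$ is the control-free experiment. Consequently, if a bounded functional $\vartheta(\beta)$ can be estimated with root mean squared error $s$ in the control-free experiment, then an estimator based on $y$ satisfies*

$$
\sup\Pr(|\hat\vartheta-\vartheta|>x)\le192Ks/x\quad\text{for all }x>0 .
$$

The noise added to $y$ serves only to make the experiment dominated. When $\eta=O(n^{-1/2})$, $K$ is bounded. Any rate obtained in the control-free experiment then carries over to the model with controls, without deriving an orthogonal moment for the functional.

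### 5.2. Variance components

Call a symmetric matrix $H$ a *leave-out matrix* if $X'HX=A$ and $H_{gg}=0$ for every $g$. If $F$ were known, $(y-F)'H(y-F)$ would be unbiased for $\theta$. Its standard deviation would be at most a constant times

$$
s_H=\|H\|_F+\sup_{\beta\in\mathcal B}\|HX\beta\| .
$$

The KSS construction supplies such a matrix. Let $G=X(X'X)^{-1}A(X'X)^{-1}X'$ and $M=M_{-\emptyset}$, and let $N$ be block diagonal with blocks $M_{gg}^{-1}G_{gg}$. Then

$$
H=G-(MN+N'M)/2
$$

is a leave-out matrix. If $M_{gg}\succeq cI$ for all $g$, then $\|H\|\le(1+1/c)\|G\|$. We call the network *well connected* if a leave-out matrix satisfies $\|H\|\le\Lambda/n$ for a constant $\Lambda$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $H$ be any leave-out matrix. There is an estimator such that, for every $u>0$, every parameter value, and every admissible error law, with probability at least $1-e^{-u}$,*

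$$
|\hat\theta-\theta|\le C\big(s_H\sqrt\ell+\|H\|\,\ell\big),\qquad \ell=1+u+n\eta^2 . \tag{3}
$$

*Here $C$ depends only on $(T,B,\sigma,\kappa,q)$. On a well-connected network, with $C$ depending also on $\Lambda$,*

$$
\mathcal R(\theta)\le C\,(n^{-1/2}+\eta).
$$

When $\eta=O(n^{-1/2})$, the error is of order $s_H$ on any network that has a leave-out matrix. This is the order of the bound for known $f$. The matrix $A$ may be indefinite, so sorting is covered. Inequality (3) also gives a conservative finite-sample confidence interval under clustering.

## 6. Machine-learning controls

We first verify Assumption 2 for dictionaries. The covariate distribution may depend on the worker and the firm. Probabilities in this section refer to the draw of the covariates, and risks are conditional on that draw.

**Proposition 1.** *Consider Examples 1 and 2. Suppose each match has at most $T$ observations, each cluster lies within a match, and covariates are independent across matches. Suppose that, for some $\kappa_0\ge1$ and every $h$ in the span of the dictionary,*

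$$
\min_{a\in\mathbb R}\sum_i\mathbb E\,(h(z_i)-a)^2\le\kappa_0^2\sum_i\mathbb E\,(h(z_i)-\bar h_i)^2, \tag{4}
$$

*where $\bar h_i$ is the average of $h$ over the match containing $i$. Then, with probability $1-O(1/n)$, Assumption 2 holds with $q=1/2$,*

$$
\kappa=C\kappa_0,\qquad \eta=C\kappa_0R\,\sqrt{\frac{\log k}{n}}\,\log n,
$$

*where $C$ depends only on $T$.*

Condition (4) says that a fixed share of the variation of each function occurs within matches. The covariate dimension enters only through $\log k$.

The next result shows that the term $\eta$ in Theorem 3 cannot be improved in general, and that attaining it can require leaving the class of quadratic estimators.

**Theorem 4.** *In Example 1, let $\theta=\sigma_\alpha^2$ and $\mathcal B=\{\beta:\|X\beta\|_\infty\le2\}$, with singleton clusters. Suppose every match is observed at least twice, every worker is observed at most $T$ times, and $\sigma_\alpha^2\le\Lambda_0\|X\beta\|^2/n$ for all $\beta$. Let $Z$ be an $n\times k$ matrix of independent uniform signs, with $n^3\le k\le e^n$, and let*

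$$
\mathcal F=\{M_1Z\delta:\|\delta\|_1\le1\}.
$$

*For fixed $(T,\Lambda_0,\sigma)$, the following hold with probability tending to one.*

*(i) $c\sqrt{\log k/n}\le\mathcal R(\theta)\le C\sqrt{\log k/n}$.*

*(ii) Every estimator $y'Qy+a'y+a_0$, with coefficients that may depend on $(X,Z)$, has worst-case root mean squared error at least $1/(3T)$.*

*Both lower bounds hold already for $N(0,\sigma^2I)$ errors.*

Part (ii) covers the DKZ estimator with any basis chosen from the covariates. With $k=n^3$, its worst-case error stays bounded away from zero although the rate $\sqrt{\log n/n}$ is attainable.

## 7. Large-scale computation

Split the clusters into two dispensable sets $S_1,S_2$. In the settings of Section 6, the proofs show that a uniformly random split works with probability tending to one. Let $\hat F^{(j)}\in\mathcal F$ be any fit that uses only the outcomes in $S_j$. Let $\tilde y_j$ equal $y-\hat F^{(j)}$ on $S_j$ and zero elsewhere.

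Let $w_j$ be the minimum-norm solution of the convex program

$$
\min_w\ \sup_{D\in\mathcal D}(H\tilde y_j-w)'D\quad\text{subject to}\quad M_{-S_j}w=w,\quad\|w\|\le\kappa\|H\tilde y_j\| .
$$

With $\tilde y=y-\hat F^{(1)}$, define

$$
\hat\theta_{\rm bal}=\tilde y'H\tilde y-2(w_1+w_2)'\tilde y .
$$

The correction uses balancing weights, as in Athey, Imbens, and Wager (2018) and Hirshberg and Wager (2021). Here the quantity to be balanced is built from the outcomes in one half of the sample, and the weights are applied to the other half. A consistent estimate of $\beta$ is never needed.

**Proposition 2.** *Let Assumption 1 hold, let $\|H\|\le\Lambda/n$, and let $d^2=\max_j\mathbb E\|\hat F^{(j)}-F\|^2/n$. Then*

$$
\mathbb E|\hat\theta_{\rm bal}-\theta|\le C\,(n^{-1/2}+\eta+d^2).
$$

*In Example 2, if $e$ is sub-Gaussian, least squares over $\mathcal F$ with unrestricted fixed effects gives $d^2\le C(R\sqrt{\log k/n}+\eta^2)$.*

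With sub-Gaussian errors, this estimator therefore attains the rate in Theorem 4 in mean absolute error. Theorem 3 shows that the term $d^2$ reflects the method and is not a statistical limit.

## 8. Conclusions

For convex classes of controls, root-$n$ estimation of AKM variance components depends on how well the design separates the control function from the fixed effects. Smoothness and sparsity matter only through that separation, and the quadratic form of the target adds no further requirement.

The results have limits. The exact equivalence is proved for Gaussian errors of known variance. For unknown errors, we prove sufficiency under bounded effects and identification after random deletion, and sharpness in the design of Theorem 4. The confidence intervals are conservative, and we derive no limiting distribution. Whether the general bound can always be attained in polynomial time remains open.

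## References

Abowd, J., F. Kramarz, and D. Margolis (1999). High wage workers and high wage firms. *Econometrica* 67.

Aishwarya, G., and D. Li (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

Athey, S., G. Imbens, and S. Wager (2018). Approximate residual balancing. *Journal of the Royal Statistical Society B* 80.

Bakirov, A., F. Del Prato, and P. Zacchia (2026). TWICE: Tree-based wage inference with clustering and estimation. arXiv:2601.00776.

Bonhomme, S., K. Jochmans, and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Cai, T., and M. Low (2005). Nonquadratic estimators of a quadratic functional. *Annals of Statistics* 33.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

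Del Prato, F., Y. Korobka, and P. Zacchia (2026). Generalized AKM: Flexible controls and interactions in wage decompositions. arXiv:2608.09686.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Donoho, D., and R. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Donoho, D., and M. Nussbaum (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity* 6.

Hansen, O., and E. Torgersen (1974). Comparison of linear normal experiments. *Annals of Statistics* 2.

Hirshberg, D., and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Juditsky, A., and A. Nemirovski (2016). Estimating linear and quadratic forms via indirect observations. arXiv:1612.01508.

Kline, P., R. Saggio, and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kolesár, M., P. Min, W. Wang, and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

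Körner, J., and K. Marton (1977). Comparison of two noisy channels. In *Topics in Information Theory*.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics* 2.

Lee, J., and C. Ma (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.

Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*.

Polyanskiy, Y., and Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*.

Schapire, R., Y. Freund, P. Bartlett, and W. Lee (1998). Boosting the margin. *Annals of Statistics* 26.

Srebro, N., K. Sridharan, and A. Tewari (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems* 23.

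Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* 56.

## Appendix A. Proofs

We record two facts about affinities and then prove the results in the order stated.

### Two facts about affinities

Fix priors $\pi_0,\pi_1$. For data $O$ with mixture densities $p_0,p_1$, let $\nu_O$ be the measure with density $\sqrt{p_0p_1}$. Its total mass is the affinity, written $\rho(O)$. For a vector function $m$ of the parameter, let

$$
\Delta m=\mathbb E_0[m\mid O]-\mathbb E_1[m\mid O].
$$

In each integral below, $\Delta$ conditions on the data that index $\nu$.

*Gaussian observation.* If $O_t=(O,\sqrt t\,m+\xi)$, then for $t>0$,

$$
\frac{d}{dt}\rho(O_t)=-\frac18\int\|\Delta m\|^2\,d\nu_{O_t}. \tag{A1}
$$

To see this, write the second observation equivalently as $z=m+\sqrt s\,\xi$, with $s=1/t$. The joint densities satisfy $\partial_sp_j=\frac12\nabla^2p_j$, where $\nabla^2$ is the Laplacian in $z$. Direct differentiation gives

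$$
\partial_s\sqrt{p_0p_1}=\tfrac12\nabla^2\sqrt{p_0p_1}+\tfrac18\sqrt{p_0p_1}\,\|\nabla\log p_0-\nabla\log p_1\|^2 .
$$

The first term integrates to zero. Moreover, $\nabla\log p_j=(\mathbb E_j[m\mid O,z]-z)/s$. Multiplying by $ds/dt=-s^2$ gives (A1).

Because the priors are finite, the integrands are bounded by finite sums of Gaussian densities in $z$ times polynomials. This justifies the interchanges and shows that the derivative is continuous, jointly so when there are two Gaussian observations. Continuity of $\rho(O_t)$ at $t=0$ follows from $L^1$ continuity of the densities.

*One additional observation.* Suppose that, given the parameter, $W$ is independent of $O$, has mean $m$, and satisfies $\mathbb E(a'W)^2\le v^2$ for all unit vectors $a$. Then

$$
\rho(O,W)\le\rho(O)-\frac1{8v^2}\int\|\Delta m\|^2\,d\nu_O . \tag{A2}
$$

Indeed, $\rho(O,W)=\int\rho(W\mid O)\,d\nu_O$, where $\rho(W\mid O)$ is the affinity of the two conditional densities $p,p'$ of $W$. By Cauchy–Schwarz,

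$$
(a'\Delta m)^2\le\int(\sqrt p-\sqrt{p'})^2\int(a'W)^2(\sqrt p+\sqrt{p'})^2\le2\{1-\rho(W\mid O)\}\cdot4v^2 .
$$

Maximizing over $a$ and integrating gives (A2).

### Proof of Lemma 1

Consider the hypotheses $\vartheta\le a$ ("low") and $\vartheta\ge a+h$ ("high"). Applying Cauchy–Schwarz on $\{\tilde\vartheta\ge a+h/2\}$ and its complement shows that $Q$-mixtures over the two hypotheses have affinity at most $2\zeta(h/2)^{1/2}$. By (1), the corresponding $P$-mixtures have affinity at most $2K\zeta(h/2)^{1/2}$.

We use Le Cam's minimax theorem for tests (Kraft 1955). For two dominated families, there is a test whose maximal error probabilities sum to at most the supremum of $\int\min(p_0,p_1)$ over their convex hulls. Since $\min(p_0,p_1)\le\sqrt{p_0p_1}$, there is a test $\phi_{a,h}$ with error probability at most $2K\zeta(h/2)^{1/2}$ under either hypothesis. If a hypothesis is empty, use a constant test.

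Choose $J$ with $|\vartheta|\le2^J$ and put $t_J=0$. For $j<J$, write $h=2^j$ and $t=t_{j+1}$, and define $t_j$ as follows.

- If $\phi_{t,h}$ reports high, put $t_j=t+h$.
- Otherwise, if $\phi_{t-h,h}$ reports low, put $t_j=t-h$.
- Otherwise, put $t_j=t$.

If $|t-\vartheta|\le2h$ and neither test errs, then $|t_j-\vartheta|\le h$. At most three points of $2h\mathbb Z$ lie within $2h$ of $\vartheta$. Hence at most six fixed tests are relevant at each scale.

Let $\hat\vartheta=\lim_{j\to-\infty}t_j$, so that $|\hat\vartheta-t_j|\le2^j$. A union bound gives

$$
P_\lambda(|\hat\vartheta-\vartheta|>2^{j+1})\le12K\sum_{i\ge j}\zeta(2^{i-1})^{1/2}.
$$

For $j\ge J$ the left side is zero. Choose $j$ with $2^{j+1}\le x<2^{j+2}$ and use the monotonicity of $\zeta$. ∎

### Proof of Lemma 2

Let $O_t=(\sqrt t\,V\gamma+\xi,\ \sqrt{1-t}\,U\gamma+\xi')$. Applying (A1) to each component gives

$$
\frac{d}{dt}\rho(O_t)=\frac18\int\big(\|U\Delta\gamma\|^2-\|V\Delta\gamma\|^2\big)\,d\nu_{O_t}.
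$$

Both posterior means of $\gamma$ belong to $\Gamma$, by convexity. The integrand is therefore at most $\epsilon^2$, and the derivative is at most $\epsilon^2\rho(O_t)/8$. Hence $\rho(O_1)\le e^{\epsilon^2/8}\rho(O_0)$. ∎

### Proof of Theorem 1

Rotating the rows of $L$, we may assume that it has $r$ rows. Note that $0<\omega\le2$.

*Upper bounds.* Take two parameter values. If $\|\mu-\mu'\|>\sigma$, move one toward the other until this distance equals $\sigma$. Convexity then gives, in all cases,

$$
\|L(\beta-\beta')\|\le\omega\max\{1,\|\mu-\mu'\|/\sigma\}.
$$

Lemma 2 applies with $U\gamma=L\beta/\omega$, $V\gamma=\mu/\sigma$, and $\epsilon=1$. The comparison experiment observes $W=L\beta+\omega\xi$.

In that experiment, the estimator $\|W\|^2-r\omega^2$ has error

$$
2\omega\,\xi'L\beta+\omega^2(\|\xi\|^2-r),
$$

whose $L^8$ norm is at most $Cs$, with $s=\omega+\sqrt r\,\omega^2$. Lemma 1 with $\zeta(x)=(Cs/x)^8$ gives an estimator based on $y$ with tail probability at most $C(s/x)^4$. Integrating gives $\mathcal R(\theta)\le Cs$. The same argument applied to $a'W$ gives $\mathcal R(a'L\beta)\le C\omega$.

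*Lower bounds.* If two Gaussian means are within distance $\sigma$, Le Cam's two-point inequality bounds the minimax risk below by a universal constant times the difference between the targets.

Choose a pair in the definition of $\omega$ with $b=\beta-\beta'$ and $w=\|Lb\|>\omega/2$. Taking $a=Lb/w$ proves the lower bound in (i).

For (ii), compare

$$
(b/w,\ F)\quad\text{with}\quad\big(b/w-b/2,\ (F+F')/2\big).
$$

Both are admissible, since $w\le2$. Their means differ by $(\mu-\mu')/2$, and their targets differ by $1-(1-w/2)^2\ge w/2$. ∎

### Proof of Theorem 2

The parameter consists of $\beta$, $F$, and the error law. Write $y^*=y+\sigma\xi$. This vector has a Lebesgue density and independent clusters, and $\mathbb E(a'y_g^*)^2\le v^2$ for unit vectors $a$.

Fix two priors. For a set $S$ of clusters and $t\ge0$, let $\rho(S,t)$ and $\nu_{S,t}$ refer to the data $(y_S^*,\sqrt t\,F+\xi')$.

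*Step 1: local comparison.* By (A1) and (A2), for $g\notin S$,

$$
\partial_t\rho(S,t)=-\frac18\int\|\Delta F\|^2d\nu_{S,t},\qquad
\rho(S\cup\{g\},t)-\rho(S,t)\le-\frac1{8v^2}\int\|\Delta\mu_g\|^2d\nu_{S,t}.
$$

Convexity of $\mathcal F$ gives $\Delta F\in\mathcal D$. Since $M_{-S}X=0$, we also have $M_{-S}\Delta F=M_{-S}\Delta\mu$. If $S$ is dispensable, (2) therefore yields

$$
\|\Delta F\|^2\le\kappa^2\sum_{g\notin S}\|\Delta\mu_g\|^2+n\eta^2 . \tag{A3}
$$

*Step 2: interpolation.* For $u\in[q/2,q]$, let $S_u$ contain each cluster independently with probability $u$. Put

$$
t(u)=\frac{q-u}{\kappa^2v^2},\qquad h(S,t)=\rho(S,t)\,\mathbf 1\{S\text{ dispensable}\},\qquad\Phi(u)=\mathbb E\,h(S_u,t(u)).
$$

As $u$ increases, more clusters are revealed and the information about $F$ is withdrawn. Differentiating this finite sum gives, for $u<q$,

$$
\Phi'(u)=-\frac{\mathbb E\,\partial_th(S_u,t)}{\kappa^2v^2}+\frac1{1-u}\,\mathbb E\sum_{g\notin S_u}\big\{h(S_u\cup\{g\},t)-h(S_u,t)\big\},
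$$

evaluated at $t=t(u)$.

If $S_u$ is not dispensable, neither is any superset, and its contribution is zero. If it is dispensable, each difference is at most $\rho(S_u\cup\{g\},t)-\rho(S_u,t)\le0$. We may therefore replace $1/(1-u)$ by one. Step 1 and (A3) give

$$
\Phi'(u)\le\mathbb E\Big[\mathbf 1\{S_u\text{ dispensable}\}\int\frac{\|\Delta F\|^2-\kappa^2\sum_{g\notin S_u}\|\Delta\mu_g\|^2}{8\kappa^2v^2}\,d\nu_{S_u,t}\Big]\le\frac{n\eta^2}{8\kappa^2v^2}\,\Phi(u).
$$

Integrating over an interval of length $q/2$ yields

$$
\Phi(q)\le\exp\{n\eta^2/(4\tau^2)\}\,\Phi(q/2).
$$

*Step 3: endpoints.* Since $t(q)=0$ and $\rho(S,0)\ge\rho(y^*)$ for every $S$, Assumption 2 gives $\Phi(q)\ge\rho(y^*)/2$.

At the other end, $t(q/2)=2/\tau^2$. Hence $\Phi(q/2)$ is at most the affinity of

$$
\big(S_{q/2},\ y^*_{S_{q/2}},\ F+\tau\xi'/\sqrt2\big).
$$

Subtracting the last component from the second on the sampled clusters leaves $X_g\beta+e_g$ plus independent Gaussian noise of variance $\sigma^2+\tau^2/2\le\tau^2$. Adding further noise produces the control-free experiment, whose affinity is therefore at least $\Phi(q/2)$. This proves (1).

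The final claim is Lemma 1 with $\zeta(x)=s^2/x^2$. ∎

### Proof of Theorem 3

*Step 1: reduction to bounded observations.* We replace one cluster at a time, as in the tensorization of the less-noisy order (see Polyanskiy and Wu 2017).

Put $\bar v^2=B^2+\sigma^2+\tau^2$ and $\bar c=2T\bar v$. For a cluster of size $m\le T$, let $b_g$ equal $\pm\bar c$ times the $j$th coordinate vector with probability

$$
\frac1{2m}\Big(1\pm\frac{m\,(X_g\beta)_j}{\bar c}\Big),\qquad j=1,\dots,m.
$$

The $b_g$ are independent given the parameter, and $\mathbb E\,b_g=X_g\beta$. Each probability is affine in $\beta$ and at least $1/(4m)$.

Let $O$ be any data independent of $b_g$ and $y_g^\circ$ given the parameter. The two conditional probabilities of each value of $b_g$ differ by $|(X_g\Delta\beta)_j|/(2\bar c)$. Since $(\sqrt p-\sqrt{p'})^2\le m(p-p')^2$ for these probabilities,

$$
1-\rho(b_g\mid O)\le\frac{m\|X_g\Delta\beta\|^2}{4\bar c^{\,2}}\le\frac{\|X_g\Delta\beta\|^2}{8\bar v^2}.
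$$

Comparing with (A2) gives $\rho(O,y_g^\circ)\le\rho(O,b_g)$.

Apply this successively to each $g\in S$ and average over $S$. Theorem 2 then holds, with the same $K$, when $Q$ is the experiment that observes $(S,(b_g)_{g\in S})$.

*Step 2: estimation in that experiment.* Let $W_g=(2/q)\mathbf 1\{g\in S\}b_g$ and $\bar W=W-X\beta$. The blocks of $\bar W$ are independent, centered, and bounded. By Hoeffding's lemma, $\mathbb E\,e^{a'\bar W}\le e^{C\|a\|^2}$ for all $a$.

The estimator $\tilde\theta=W'HW$ satisfies

$$
\tilde\theta-\theta=2(HX\beta)'\bar W+\bar W'H\bar W .
$$

The first term is sub-Gaussian with scale $Cs_H$.

For the second, we use the standard decoupling argument. Let $I$ contain each cluster independently with probability $1/2$. Since $H_{gg}=0$, the term equals $4\,\mathbb E_I[\bar W_I'H_{I,I^c}\bar W_{I^c}]$. For fixed $I$, apply the sub-Gaussian bound to $\bar W_I$, write the resulting exponential of a squared norm as a Gaussian expectation, and apply the bound to $\bar W_{I^c}$. With Jensen's inequality, this gives

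$$
\mathbb E\,e^{\lambda\bar W'H\bar W}\le\max_I\mathbb E\exp\{C\lambda^2\|H_{I,I^c}'\xi\|^2\}\le\exp\{C\lambda^2\|H\|_F^2\}
$$

for $|\lambda|\le c/\|H\|$. Thus $\tilde\theta$ has the tail bound

$$
\zeta(x)=4\exp\big[-c\min\{x^2/s_H^2,\ x/\|H\|\}\big].
$$

*Step 3: transfer.* The target $\theta=\beta'X'HX\beta$ is bounded, so Lemma 1 applies. Take $x=C_1(s_H\sqrt\ell+\|H\|\ell)$ with $C_1\ge8$. Then $\zeta(2^mx/8)\le4\exp(-cC_12^m\ell/8)$, and the probability of an error above $x$ is at most

$$
48\exp\{n\eta^2/(4\tau^2)\}\sum_{m\ge0}\exp(-cC_12^m\ell/16).
$$

Since $\ell=1+u+n\eta^2$, this is at most $e^{-u}$ when $C_1$ is large enough. This proves (3).

If $\|H\|\le\Lambda/n$, then $s_H\le\Lambda(1+B)/\sqrt n$. We may assume $\eta\le2B$, because (2) always holds at that value. Integrating (3) over $u$ gives $\mathcal R(\theta)\le C(n^{-1/2}+\eta)$. ∎

### Proof of Proposition 1

*Step 1: a uniform comparison.* This step adapts the margin argument of Schapire et al. (1998); compare Srebro, Sridharan, and Tewari (2010).

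Let $U_1,\dots,U_m$ be independent, with $m\le n$. Let $\mathcal G$ be the convex hull of $k$ functions bounded by one and their negatives. Put $E_n=\log k\,\log^2n$. We claim that, with probability $1-O(1/n)$, for every $\phi\in\mathcal G$, each of

$$
\sum_i\phi(U_i)^2\quad\text{and}\quad\sum_i\mathbb E\,\phi(U_i)^2
$$

is at most $C$ times the other plus $CE_n$.

Fix $a\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ and put $s=\lceil64a^{-2}\log(2n)\rceil$. Represent $\phi$ as the mean of a random signed dictionary element, and let $\tilde\phi$ be the average of $s$ independent draws. By Hoeffding's inequality, $|\tilde\phi-\phi|>a/4$ has probability at most $1/n$ at any fixed point.

There are at most $(2k)^s$ possible functions $\tilde\phi$. Chernoff's bounds and a union bound show the following with probability $1-O(n^{-2})$. For all these functions, the count $\#\{i:|\tilde\phi(U_i)|>3a/4\}$ and its expectation are each at most twice the other plus $Cs\log k$. Averaging over the draws that form $\tilde\phi$ gives

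$$
\#\{i:|\phi(U_i)|>a\}\le2\sum_i\Pr(|\phi(U_i)|>a/2)+Cs\log k,
$$

and the same inequality with counts and probabilities interchanged.

Multiply by $a^2$ and sum over the $O(\log n)$ values of $a$. The claim follows because, for $|t|\le1$,

$$
t^2\le4\sum_aa^2\mathbf 1\{|t|>a\}+n^{-2},\qquad\sum_aa^2\mathbf 1\{|t|>a/2\}\le6t^2 .
$$

*Step 2: application to matches.* Draw $S$ with $q=1/2$. For each match, let $U$ record its covariates and which of its observations are retained. These records are independent.

Let $h$ lie in the convex hull of the $\pm h_j$. Put $D=M_1(h(z_i))_i$ and $a(h)=n^{-1}\sum_i\mathbb E\,h(z_i)$, which is linear in $h$. Apply Step 1 to $(h-a(h))/2$, separately at each of the $T$ positions within a match, with absent positions set to zero. This gives

$$
\|D\|^2\le C\sum_i\mathbb E\,(h(z_i)-a(h))^2+CE_n .
$$

Next fix two positions. Let $\phi$ be half the difference of $h$ between them if both are present and retained, and zero otherwise. The corresponding differences of coordinate vectors are mutually orthogonal and lie in the range of $M_{-S}$. Hence the sum of $\phi^2$ over matches is at most $\|M_{-S}D\|^2$.

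Each pair is retained with probability at least $1/4$, independently of the covariates. Within a match, the sum of squared pairwise differences is at least the sum of squared deviations from the mean. Applying Step 1 and summing over pairs of positions therefore gives

$$
\sum_i\mathbb E\,(h(z_i)-\bar h_i)^2\le C\|M_{-S}D\|^2+CE_n .
$$

Combine the last two displays with (4). Every element of $\mathcal D$ is $2R$ times such a $D$, so (2) holds with joint probability $1-O(1/n)$. By Markov's inequality, its conditional probability given the covariates is at least $1/2$, except on an event of probability $O(1/n)$. ∎

### Proof of Theorem 4

*Upper bound.* Each row of $X$ occurs at least twice, so $M_{ii}\ge1/2$. Also $\|G\|\le\Lambda_0/n$. The network is therefore well connected.

There are at least $n/3$ disjoint within-match pairs. With $q=1/2$, at least $n/13$ of them are retained with probability tending to one.

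We use the matrix deviation inequality of Liaw et al. (2017). If an $m\times k$ matrix $W$ has independent isotropic rows with bounded sub-Gaussian norm, then with probability at least $1-2/k$,

$$
\sup_{\|\delta\|_1\le2}\big|\,\|W\delta\|-\sqrt m\,\|\delta\|\,\big|\le C\sqrt{\log k}.
$$

Apply it to $Z$ and to the matrix of retained pair differences of its rows, divided by $\sqrt2$. For $D=M_1Z\delta\in\mathcal D$,

$$
\|D\|\le\sqrt n\,\|\delta\|+C\sqrt{\log k}\le4\|M_{-S}D\|+C\sqrt{\log k}.
$$

By Markov's inequality, Assumption 2 holds with probability tending to one, with $\kappa^2=32$ and $\eta=C\sqrt{\log k/n}$. Theorem 3 gives the upper bound in (i).

*Lower bound.* Choose $\beta_1$ with zero firm effects and worker effects $\pm1$, such that $x=X\beta_1$ satisfies $|\sum_ix_i|\le T$. Then $\theta(\beta_1)\ge1/2$ for large $n$.

Let $z^j$ be column $j$ of $Z$, and put

$$
\epsilon^2=\frac{\log k}{4n},\qquad w_j=\prod_i(1+\epsilon x_iz_i^j),\qquad\delta_j=\frac{w_j}{2k}.
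$$

The $w_j$ are independent and nonnegative. They satisfy $\mathbb E\,w_j=1$, $\mathbb E\,w_j^2\le k^{1/4}$, and $\mathbb E\,w_jz^j=\epsilon x$. Consequently,

$$
\Pr(\|\delta\|_1>1)\le k^{-3/4},\qquad\mathbb E\|Z\delta-\epsilon x/2\|^2\le nk^{-3/4}\to0 .
$$

Also $\|x-M_1x\|\le T/\sqrt n$. Thus the means at $(\beta_1,0)$ and $((1-\epsilon/2)\beta_1,M_1Z\delta)$ are at distance $o_p(1)$, while the targets differ by at least $\epsilon/4$. The two-point inequality proves the lower bound in (i).

*Quadratic estimators.* Take $Q$ symmetric, and suppose the worst-case error under Gaussian noise is $b$. The variance at $\mu=0$ is at least $2\sigma^4\|Q\|_F^2$, so $\|Q\|_F\le b/\sigma^2$.

The bias is at most $b$ at every admissible parameter. Let $x=X\beta$. Taking differences across $(\pm\beta,\pm F)$, and across $(\pm\beta,0)$ and $(0,0)$, gives

$$
|x'QF|\le b/2,\qquad|x'Qx-\theta(\beta)|\le2b .
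$$

Let $P$ project onto the mean-zero vectors that are constant within workers. Then $x=Pz^j$ and $F=M_1z^j$ are admissible, with $\theta=\|Pz^j\|^2/n$. Put $\hat\Sigma=ZZ'/k$. Combining the two inequalities and averaging over $j$ gives

$$
\operatorname{tr}(P\hat\Sigma)/n\le\tfrac52b+\operatorname{tr}\{PQ(P-M_1)\hat\Sigma\}.
$$

Since $(P-M_1)P=0$, we may replace $\hat\Sigma$ by $\hat\Sigma-I$ in the last term. That term is then at most $\|Q\|_F\|\hat\Sigma-I\|_F$.

Now $\mathbb E\|\hat\Sigma-I\|_F^2\le n^2/k\to0$, and $\operatorname{tr}P\ge n/T-1$. Hence

$$
1/T-o_p(1)\le\{5/2+o_p(1)\}\,b,
$$

where the remainders do not depend on the estimator. This proves (ii). ∎

### Proof of Proposition 2

Write $u=X\beta+e$ and $D=F-\hat F^{(1)}\in\mathcal D$. Let $\tilde D$ equal $F-\hat F^{(j)}$ on $S_j$. Then $\tilde y=u+D$ and $\tilde y_1+\tilde y_2=u+\tilde D$. Since $X'w_j=0$,

$$
\hat\theta_{\rm bal}=u'Hu+2\sum_j(H\tilde y_j-w_j)'D-2\sum_jw_j'e+D'H(D-2\tilde D).
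$$

We bound the four terms in turn, using $\mathbb E\|H\tilde y_j\|^2\le C/n$, which follows from Assumption 1.

The first term has mean $\theta$ and variance at most $4\sigma^2\|HX\beta\|^2+2\sigma^4\|H\|_F^2\le C/n$.

For the second, the feasible set of weights is convex and compact, and $\mathcal D$ is convex. By the minimax theorem and (2), the value of the program is

$$
\sup_{D'\in\mathcal D}\big\{(H\tilde y_j)'D'-\kappa\|H\tilde y_j\|\,\|M_{-S_j}D'\|\big\}\le\sqrt n\,\eta\,\|H\tilde y_j\| .
$$

Since $\mathcal D$ is symmetric, the second term has expected absolute value at most $C\eta$.

For the third, $w_j$ depends only on outcomes in $S_j$ and vanishes there. Hence $\mathbb E(w_j'e)^2\le\sigma^2\mathbb E\|w_j\|^2\le C/n$.

The fourth has expected absolute value at most $Cd^2$, because $\|H\|\le\Lambda/n$.

Finally, let $M_j=M_{-S_{3-j}}$, and let $\hat F^{(j)}$ minimize $\|M_j(y-F')\|$ over $F'\in\mathcal F$. With $D_j=\hat F^{(j)}-F$, the least-squares inequality gives

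$$
\|M_jD_j\|^2\le2e'M_jD_j\le4R\max_{l\le k}\big|e'M_j\big(h_l(z_i)\big)_i\big| .
$$

For sub-Gaussian $e$, the right side has expectation at most $CR\sqrt{n\log k}$. Applying (2) to $S_{3-j}$ gives the bound on $d^2$. ∎
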